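# The Complexity of Relevant Repairs for Indefinite Databases: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Caroprese, Trubitsyna, Truszczyński and Zumpano on updating views over databases with a single null value. The theorem concerns acyclic Horn views and safe disjunctive integrity constraints. It states that deciding whether a request has a *relevant* (weak) repair, one that introduces no new symbols, is $\Sigma_2^P$-complete in data complexity. We derive the upper bound from a single small-world lemma. For the lower bound we give a reduction with one integrity constraint, two view rules and an empty initial database, where the original has fifteen constraints and thirteen rules.

## 1 Introduction

A user who works with a view may ask that some facts become true in it and others false. The system must then find a suitable change to the stored database. It is natural to require that this change invent no constants, and that it use the null value $\bot$ wherever an unnamed object is needed. This requirement can force the system to leave a choice open.

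*Example 1.* Consider an empty database with unary relations $p$, $q$ and $on$, the constraint $\forall A,B\,(p(A)\land q(B)\to on(A)\lor on(B))$, and the view
$$s\leftarrow p(A),on(A)\qquad\qquad t\leftarrow q(A),on(A).$$
The user asks that $p$ and $q$ be nonempty. If new constants are allowed, we can insert $p(1)$, $q(1)$ and $on(1)$, which settles both $s$ and $t$. If not, we must insert $p(\bot)$, $q(\bot)$ and $on(\bot)$. Then $s$ or $t$ holds in every possible world, but we cannot control which. Only $s$ holds in $\{p(1),q(2),on(1)\}$, and only $t$ holds in $\{p(2),q(1),on(1)\}$. □

Caroprese, Trubitsyna, Truszczyński and Zumpano [1] developed a framework for such updates, and called those that introduce no new symbols *relevant*. Their main complexity result [1, Theorem 3] is that, for acyclic Horn views and the constraints described in Section 3, the existence of a relevant (weak) repair is $\Sigma_2^P$-complete in data complexity. Theirs is the only proof we know of. Its upper bound rests on separate analyses of consistency, of truth and of falsity. Its lower bound uses eleven base predicates, fifteen constraints and thirteen rules.

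We show that Example 1 contains the only mechanism the lower bound needs. A choice that the update can make is an existential quantifier, and a choice that it must leave open is a universal one. Moreover, there is no need to describe what a repair looks like. We take one possible world of the repaired database and, by changing constants that the database does not name, obtain a world for each assignment to the universal variables. For the upper bound, one restriction of a world to a few of its constants handles consistency, truth and falsity together.

We recall indefinite databases (Section 2), constraints and views (Section 3), and repairs (Section 4). We then state the theorem (Section 5) and compare the proof with earlier work (Section 6). The appendix contains all proofs. They use no result of [1].

## 2 Indefinite Databases

The definitions in this section and the next two are those of [1], in the setting of the theorem.

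A *schema* is a finite set of predicates, divided into *base* and *derived* ones. The constants are the positive integers and the null value $\bot$. A *fact* is a ground atom, and it is *definite* if $\bot$ does not occur in it. We write $a\preceq b$ if the fact $b$ arises from the fact $a$ by replacing zero or more occurrences of $\bot$ with integers.

**Definition 1.** A *database* is a pair $\mathcal I=\langle D,E\rangle$ of finite sets of facts. The members of $E$ are called *exceptions*. A *(possible) world* of $\mathcal I$ is a set $W$ of definite facts, not necessarily finite, such that:

- **(W1)** for every $d\in D$ there is $w\in W$ with $d\preceq w$;
- **(W2)** for every $w\in W$, either $w\in D$, or else $d\preceq w$ for some $d\in D$ and $e\preceq w$ for no $e\in E$. □

This is Definition 3 of [1] written out. In the terminology used there, (W1) says that $W$ explains all true facts, and (W2) says that each member of $W$ is true or unknown.

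A database cannot distinguish between integers that it does not mention. It cannot even tell whether two of them are equal.

**Lemma 1.** *Let $K$ be a set of integers that includes all those occurring in a database $\mathcal J$, and let $W$ be a world of $\mathcal J$. In the facts of $W$, change any arguments lying outside $K$ to arbitrary positive integers outside $K$, independently for each fact and each position. The result is a world of $\mathcal J$.* □

An *update* $U$ is a set of actions, each inserting a base fact into $D$ or $E$, or deleting one from $D$ or $E$. No fact may be both inserted into and deleted from the same set. We write $\mathcal I\circ U$ for the database obtained by executing $U$.

## 3 Indefinite Deductive Databases

The built-in predicates are $=$ and $\le$, with their usual meaning on the positive integers. An *integrity constraint* is a sentence
$$\exists\bar u\,\forall\bar v\,(F_1\land\dots\land F_k\to G_1\lor\dots\lor G_m),$$
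where the $F_i$ and $G_j$ are base or built-in atoms without $\bot$. It must be *safe*: each variable occurs in some base atom $F_i$. For a finite set $\eta$ of constraints, a *world of* $\langle\mathcal I,\eta\rangle$ is a world of $\mathcal I$ that satisfies $\eta$.

A *view* is a safe acyclic (that is, nonrecursive) Horn program $P$ without $\bot$, in which the head of each rule is a derived atom.

**Definition 2.** A *deductive database* is a triple $\mathcal D=\langle\mathcal I,\eta,P\rangle$. A fact $a$ *holds* in a world $W$ if $a\preceq b$ for some $b$ in the least model of $P\cup W$. The *value* of $a$ in $\mathcal D$ is *true* if $a$ holds in all worlds of $\langle\mathcal I,\eta\rangle$. Otherwise, it is *false* if $a$ holds in none of them, and *unknown* if it holds in some. □

## 4 View Updating

A *request* is a pair $\mathcal S=(\mathcal S_t,\mathcal S_f)$ of disjoint finite sets of facts. A world *satisfies* $\mathcal S$ if every fact of $\mathcal S_t$, and no fact of $\mathcal S_f$, holds in it.

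**Definition 3.** An update $U$ is a *weak repair* for $(\mathcal D,\mathcal S)$ if $\langle\mathcal I\circ U,\eta\rangle$ has a world and all its worlds satisfy $\mathcal S$. An update is *relevant* if each of its predicates and non-null constants occurs in $\mathcal D$ or $\mathcal S$. □

The existence of a world is the consistency requirement stated in [1, Section 5].

Repairs are weak repairs that change as little as possible. Order the values by $\mathit{false}<\mathit{unknown}<\mathit{true}$. For relevant updates $U$ and $V$, the comparison of [1, Definition 12] takes the following form: $U\sqsubseteq V$ if the value of each base fact after $U$ lies between its original value and its value after $V$, endpoints included.

**Definition 4.** A relevant weak repair $U$ is a *relevant repair* if no relevant weak repair $V$ has $V\sqsubseteq U$ and $U\not\sqsubseteq V$. □

## 5 Complexity

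We work with data complexity, as in [1]. The schema, $\eta$ and $P$ are fixed, and the input is $(\mathcal I,\mathcal S)$. The *size* of an object is the length of its encoding.

The upper bound requires only that every world have a small counterpart that the request cannot tell apart from it.

**Lemma 2.** *For every fixed schema, set of constraints $\eta$ and view $P$, there is a polynomial $p$ with the following property. For every database $\mathcal J$, request $\mathcal S$ and world $W$ of $\langle\mathcal J,\eta\rangle$, there is a world of $\langle\mathcal J,\eta\rangle$ of size at most $p(\mathit{size}(\mathcal J)+\mathit{size}(\mathcal S))$ in which the same facts of $\mathcal S_t\cup\mathcal S_f$ hold as in $W$.* □

We can now state Theorem 3 of [1], together with the restrictions under which our reduction shows hardness.

**Theorem 1.** *For acyclic Horn views and integrity constraints as in Section 3, the existence of a relevant weak repair and the existence of a relevant repair are $\Sigma_2^P$-complete in data complexity. Both problems are in $\Sigma_2^P$ for every fixed schema, $\eta$ and $P$. Both are $\Sigma_2^P$-hard for a fixed $\eta$ with one constraint and a fixed $P$ with two rules, without built-in predicates, even when $\mathcal I=\langle\emptyset,\emptyset\rangle$.* □

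The proof uses two standard facts [8, 9]. First, $\Sigma_2^P$ consists of the problems definable by a polynomial-time condition preceded by quantifiers $\exists\,\forall$ over strings of polynomial length. Second, it is $\Sigma_2^P$-complete to decide whether $\exists X\forall Y\varphi$ is true, where $\varphi$ is a disjunction of conjunctions of three literals.

## 6 Discussion and conclusion

We reproved the $\Sigma_2^P$-completeness theorem of [1] from two operations on worlds: restricting a world to some of its constants, and changing constants that the database does not name.

The closest earlier work is [1] itself, and both halves of our proof borrow from it. The ingredients of Lemma 2 all appear there. Restriction to the constants of bounded derivations is used for unrestricted weak repairs. Fixing witnesses and closing gaps between integers are used for consistency. We observe that one such restriction suffices for the present upper bound. It replaces the counting argument for a minimal world in [1, Lemma 1], the separate treatment of truth in [1, Proposition 3], and the iterative restoration of constraints in [1, Proposition 4].

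From the reduction in [1] we keep the source problem and the idea of denying relevant values to universal variables, so that their truth is read through a second relation. The rest is different. One relation serves both kinds of variables, and the request alone tells them apart. The request also forbids false conjunctions over the named constants, and Lemma 1 disposes of conjunctions with unnamed ones. Thus we need no copy or complement predicates, no typing or functionality constraints, and no case analysis of the repair. In exchange, we use two features of the framework that the original reduction leaves idle: exceptions, and requests that facts be false.

These negative requests also settle a point in the arXiv version of [1]. Its reduction needs the relations that encode the formula to stay unchanged. However, its request is purely positive and none of its listed constraints mentions the relation *occur*, so as printed it does not exclude insertions into that relation.

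Other ideas we use are older. Lemma 1 expresses the familiar fact that unmarked nulls carry no information about equality; see Imieliński and Lipski [6]. Obtaining hardness from a covering disjunction and a fixed conjunctive query goes back to Schaerf [7], and was studied systematically by Gerasimova et al. [5]. Letting the hypothesis choose the existential variables is the usual pattern of $\Sigma_2^P$-hardness proofs for abduction, as in Eiter and Gottlob [4].

Later work treats related problems, including constrained abductive explanations [2] and repairs for missing answers over databases without nulls [3]. We have not considered the constrained repairs of [1], whose existence is conjectured there to be $\Sigma_3^P$-complete.

## References

1. L. Caroprese, I. Trubitsyna, M. Truszczyński, E. Zumpano. The view-update problem for indefinite databases. arXiv:1205.4655, 2012.
2. L. Caroprese, I. Trubitsyna, M. Truszczyński, E. Zumpano. A measure of arbitrariness in abductive explanations. arXiv:1405.2494, 2014.
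3. J. Comer, V. Tannen. The complexity of finding missing answer repairs. arXiv:2601.06764, 2026.
4. T. Eiter, G. Gottlob. The complexity of logic-based abduction. *J. ACM* 42(1):3–42, 1995.
5. O. Gerasimova, S. Kikot, A. Kurucz, V. Podolskii, M. Zakharyaschev. A tetrachotomy of ontology-mediated queries with a covering axiom. arXiv:2006.04167, 2020.
6. T. Imieliński, W. Lipski. Incomplete information in relational databases. *J. ACM* 31(4):761–791, 1984.
7. A. Schaerf. On the complexity of the instance checking problem in concept languages with existential quantification. *J. Intell. Inf. Syst.* 2(3):265–278, 1993.
8. L. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3(1):1–22, 1976.
9. C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.* 3(1):23–33, 1976.

## Appendix

**Lemma 1.** *Let $K$ include all integers occurring in $\mathcal J$. Changing arguments outside $K$ to positive integers outside $K$, independently in each fact and position, turns a world of $\mathcal J$ into a world of $\mathcal J$.*

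Proof: Let $\mathcal J=\langle D,E\rangle$, and suppose a fact $w$ becomes $w'$. For every $q\in D\cup E$, we have $q\preceq w$ if and only if $q\preceq w'$. Indeed, at a position where $w$ and $w'$ differ, both conditions require $q$ to have $\bot$. Also, if $w\in D$ then $w'=w$. Hence (W1) and (W2) are preserved. □

**Lemma 2.** *For a fixed schema, $\eta$ and $P$, and every world $W$ of $\langle\mathcal J,\eta\rangle$, there is a world of $\langle\mathcal J,\eta\rangle$ of size polynomial in $\mathit{size}(\mathcal J)+\mathit{size}(\mathcal S)$ in which the same facts of $\mathcal S_t\cup\mathcal S_f$ hold as in $W$.*

Proof: Let $\mathcal J=\langle D,E\rangle$. Let $C$ consist of the integers occurring in $\mathcal J$, $\mathcal S$, $\eta$ or $P$, together with those occurring in:

1. one fact $w\in W$ with $d\preceq w$, for each $d\in D$;
2. one tuple of witnesses for $\bar u$, for each constraint in $\eta$;
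3. one derivation from $P\cup W$ of a fact $b\succeq a$, for each $a\in\mathcal S_t\cup\mathcal S_f$ that holds in $W$.

Since $P$ is fixed and acyclic, derivation trees have bounded size. So $|C|$ is linear in $\mathit{size}(\mathcal J)+\mathit{size}(\mathcal S)$. Let $W'$ be the set of facts of $W$ with all arguments in $C$. As the schema is fixed, $W'$ has polynomially many facts.

By (1) and $W'\subseteq W$, the set $W'$ is a world of $\mathcal J$. It satisfies each constraint with the witnesses from (2). Indeed, if the antecedent of an instance is true in $W'$, then by safety all constants of the instance are in $C$. Its consequent is true in $W$, and therefore in $W'$. By (3), each fact of the request that holds in $W$ holds in $W'$. The converse follows from the monotonicity of Horn programs.

It remains to make the integers short. Let $M$ be the largest integer in $\mathcal J$, $\mathcal S$, $\eta$ and $P$, or $0$ if there is none. Rename the members of $C$ above $M$ as $M+1,M+2,\dots$, in increasing order. This fixes all the named constants and preserves $=$ and $\le$ on $C$ in both directions, so it preserves the properties just established.¹ □

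> ¹ Here and in the membership proof, safety of $P$ serves only to let us ground $P$ over any finite nonempty set $C$ containing the integers of the world, $P$ and $\mathcal S$. This remains valid if variables of a rule may be bound by comparisons alone, since a monotone map of the positive integers onto $C$ that fixes $C$ sends derivations to derivations.

**Theorem 1.** *For acyclic Horn views and integrity constraints as in Section 3, the existence of a relevant weak repair and the existence of a relevant repair are $\Sigma_2^P$-complete in data complexity. Hardness holds with one constraint, two rules, no built-in predicates and $\mathcal I=\langle\emptyset,\emptyset\rangle$.*

Proof: There are finitely many relevant updates, and $\sqsubseteq$ is reflexive and transitive. So if a relevant weak repair exists, a minimal one exists. The two problems therefore coincide, and we consider relevant weak repairs.

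**(Membership)** Relevant updates have polynomial size, since the schema is fixed. Given an update $U$, call a set of facts *small* if it obeys the bound of Lemma 2 for $\mathcal I\circ U$ and $\mathcal S$. By that lemma, a relevant weak repair exists if and only if

> there exist a relevant update $U$ and a small world of $\langle\mathcal I\circ U,\eta\rangle$ such that every small world of $\langle\mathcal I\circ U,\eta\rangle$ satisfies $\mathcal S$.

For a small set $W$, we can test (W1), (W2) and $\eta$, and evaluate the fixed program $P$, in polynomial time. By safety, the quantifiers of $\eta$ need range only over the integers in $W$ and one other. Thus the problem is in $\Sigma_2^P$.

**(Hardness)** Let $\Phi=\exists X\forall Y\varphi$, where $\varphi$ is a disjunction of conjunctions of three literals. We may assume that $X$ and $Y$ are nonempty and partition $K=\{1,\dots,n\}$. We write the literals $z$ and $\neg z$ as the pairs $(z,1)$ and $(z,2)$. The conjunctions of $\varphi$ then form a set $T\subseteq K^6$. We identify an assignment with the set of literals it makes true.

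The base predicates are $on$, $ptr$ and $conj$, of arities 1, 3 and 6. The only constraint in $\eta$ is
$$\forall Z,A,B\ \big(ptr(Z,1,A)\land ptr(Z,2,B)\to on(A)\lor on(B)\big).$$
The view $P$ has two rules, where each $L_i$ stands for a pair of variables:
$$
\begin{aligned}
both(Z)\leftarrow{}& ptr(Z,1,A),\ ptr(Z,2,B)\\
sat\leftarrow{}& conj(L_1,L_2,L_3),\ ptr(L_1,A_1),\ ptr(L_2,A_2),\ ptr(L_3,A_3),\\
& on(A_1),\ on(A_2),\ on(A_3).
\end{aligned}
$$
In a world $W$, we say that a pair $\ell$ *points to* $c$ if $ptr(\ell,c)\in W$. It is *active* if it points to some $c$ with $on(c)\in W$.

We take $\mathcal I=\langle\emptyset,\emptyset\rangle$, put $N=\{ptr(\ell,c)\mid \ell\text{ is a }Y\text{-literal},\ c\in K\}$, and define the request by
$$
\begin{aligned}
\mathcal S_t&=\{both(y)\mid y\in Y\}\cup\{sat\},\\
\mathcal S_f&=\{both(x)\mid x\in X\}\cup\{conj(\tau)\mid \tau\in K^6\setminus T\}\cup N.
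\end{aligned}
$$
This takes polynomial time. The results of relevant updates are exactly the databases $\mathcal J$ of base facts over $K\cup\{\bot\}$. We show that a relevant weak repair exists if and only if $\Phi$ is true.

($\Rightarrow$) Let $\mathcal J$ be the result of a relevant weak repair. By Lemma 2, $\langle\mathcal J,\eta\rangle$ has a finite world $W$, and $W$ satisfies $\mathcal S$.

Since $both(x)$ fails in $W$ for each $x\in X$, some assignment $\alpha$ to $X$ contains every $X$-literal that points anywhere in $W$. Since $W\cap N=\emptyset$, the $Y$-literals point only outside $K$. Since $both(y)$ holds for some $y\in Y$, the constraint therefore gives an $a\notin K$ with $on(a)\in W$. Choose also a positive integer $b\notin K$ that does not occur in $W$.

Let $\beta$ be any assignment to $Y$. Form $W_\beta$ from $W$ by two changes:

1. in each fact $ptr(\ell,c)$ with $\ell$ a $Y$-literal, change $c$ to $a$ if $\ell\in\beta$, and to $b$ otherwise;
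2. in each $conj$-fact, change every argument outside $K$ to $b$.

By Lemma 1, $W_\beta$ is a world of $\mathcal J$. It also satisfies the constraint. For $Z\in Y$, one of the two literals of $Z$ points only to $a$. For $Z\notin Y$, the facts involved are unchanged. Hence $W_\beta$ satisfies $\mathcal S$.

In particular $sat$ holds, so $W_\beta$ contains a fact $conj(\ell_1,\ell_2,\ell_3)$ whose three pairs are active. No active pair contains $b$, because $b$ does not occur in the first two positions of a $ptr$-fact. By (2), the tuple $(\ell_1,\ell_2,\ell_3)$ is thus in $K^6$. As no fact of $\mathcal S_f$ holds, it is in $T$.

An active $X$-literal belongs to $\alpha$, since its pointers are those of $W$. An active $Y$-literal belongs to $\beta$, since $on(b)\notin W_\beta$. So $\alpha\cup\beta$ satisfies a conjunction of $\varphi$. As $\beta$ was arbitrary, $\Phi$ is true.

($\Leftarrow$) Let $\alpha$ be an assignment to $X$ that makes $\forall Y\varphi$ true. Take $\mathcal J=\langle D,N\rangle$, where
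$$
\begin{aligned}
D={}&\{conj(\tau)\mid\tau\in T\}\cup\{on(1),on(\bot)\}\\
&\cup\{ptr(\ell,1)\mid \ell\in\alpha\}\cup\{ptr(\ell,\bot)\mid \ell\text{ is a }Y\text{-literal}\}.
\end{aligned}
$$
Replacing $\bot$ by $n+1$ throughout $D$ gives a world of $\mathcal J$. It satisfies the constraint because it contains $on(1)$ and $on(n+1)$.

Now let $W$ be any world of $\langle\mathcal J,\eta\rangle$. By (W2), $W$ contains no fact of $N$, no $conj(\tau)$ with $\tau\notin T$, and no pointer from an $X$-literal outside $\alpha$. So no fact of $\mathcal S_f$ holds.

By (W1), $W$ contains $conj(\tau)$ for every $\tau\in T$, every literal of $\alpha$ is active, and $both(y)$ holds for every $y\in Y$. By the constraint, each $y\in Y$ has an active literal. Choosing one for each $y$ gives an assignment $\beta$. Some conjunction of $\varphi$ has all its literals in $\alpha\cup\beta$. These are active, so $sat$ holds.

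Thus $W$ satisfies $\mathcal S$, and the update that builds $\mathcal J$ from the empty database is a relevant weak repair. □
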